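# Exact Data Requirements for Topology and Admittance Estimation in Passive Electric Grids with Prescribed Voltages

Claude

*Autonomous unpublished manuscript*

## Abstract

Rin, Shames, Petersen and Ratnam showed that an unrestricted admittance matrix on $n$ nodes needs $n-1$ operating points to be identified. We find how far this number falls when the lines are known to be passive, for example resistive and inductive, and nothing is known about the topology. The grid is single-phase and shunt-free, and all nodes are measured without noise. We give $2d+2$ voltage patterns, fixed in advance, that distinguish every grid of degeneracy at most $d$ from every other passive grid, however dense. We then prove that, for large $n$, no $2d+1$ patterns of complex phasors fixed in advance can do so. Large radial grids therefore need exactly four prescribed operating points. For real voltage patterns we obtain the exact number for every $n$. If currents are prescribed instead, $n-1$ real patterns are needed even for a star, and at least $(n-1)/2$ complex ones.

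## 1. Introduction

A grid operator often needs to learn both which lines are in service and that no other line is. A feeder recorded as radial may, for example, have a closed tie switch. An estimator that assumes a sparse topology does not by itself exclude such alternatives. This raises the question of how many operating points it takes for the data alone to exclude them.

Rin et al. in [1, 2] answer this question for arbitrary complex admittances. They show that $n-1$ operating points are necessary and sufficient for an unknown topology. In [1] they also show that $n-2$ suffice when one edge is known to be absent, and that one suffices for a known tree. Their later estimator [3] retains the requirement $n-1$. The necessity proof in [1] subtracts a rank-one matrix from the admittance matrix. In a sparse grid, this can create lines of negative conductance, so the proof leaves open what passive grids require.

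Other authors reduce the data by exploiting sparsity. Li et al. in [4] recover random trees from order $\log n$ Gaussian measurements. Cavraro and Kekatos in [5] identify a feeder that is known to be radial by probing its leaves. For a known sparsity pattern, Musco and Ramesh in [6] show that its degeneracy gives the number of matrix–vector products needed for recovery, up to a factor of two. Becker et al. in [7] reconstruct unweighted graphs of bounded degeneracy by decoding power sums and pruning low-degree nodes. It is also classical that a sparse nonnegative vector is singled out among all nonnegative vectors by a few trigonometric moments [8, 9]. Applied row by row, this gives a bound in terms of the maximum degree.

In this paper, we find the exact requirement for passive grids. To our knowledge, it was not previously known even for trees. The upper bound $2d+2$ combines the moment method of [8, 9] with pruning as in [6, 7]. Our main contribution is the matching lower bound. For any $2d+1$ voltage patterns on enough nodes, we construct an undetectable passive change of a $d$-degenerate grid, using a perturbation of rank at most two.

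We also show that our patterns are, for every topology, within a factor of four of the optimum with that topology known. The factor four cannot be reduced. Finally, we show that the reduction to a constant number of operating points is impossible when currents, rather than voltages, are fixed in advance.

Section 2 describes the model. Section 3 treats prescribed voltages, and Section 4 treats prescribed currents. Section 5 gives examples and Section 6 concludes. The lower bounds for prescribed voltages are proved in the Appendix.

### Notation

We write $\iota$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and $\top$ for transposition without conjugation. A nonzero $z\in\mathbb C$ is *$\eta$-positive* if $|\arg z|\le\eta$, and *$\eta$-negative* if $-z$ is $\eta$-positive. Tolerances add under multiplication and division. For $\eta<\pi/2$, a sum of $\eta$-positive numbers is $\eta$-positive.

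## 2. Preliminaries

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and let $\mathcal E$ be the set of all pairs of nodes. An admittance vector $\mathbf y\in\mathbb C^{\mathcal E}$ defines the symmetric matrix $\mathbf Y(\mathbf y)$ by
$$(\mathbf Y(\mathbf y)\mathbf f)_i=\sum_{j\ne i}y_{ij}(f_i-f_j).$$
Its *topology* is the graph of pairs with $y_{ij}\neq0$. The voltages and currents at $\tau$ operating points form matrices $\mathbf U,\mathbf J\in\mathbb C^{n\times\tau}$ with $\mathbf J=\mathbf Y(\mathbf y)\mathbf U$. This is the model of [1].

A graph is *$d$-degenerate* if every nonempty subgraph has a node of degree at most $d$. Equivalently, its nodes can be deleted one at a time so that each has at most $d$ remaining neighbours when deleted. Trees are 1-degenerate, outerplanar graphs are 2-degenerate, and planar graphs are 5-degenerate. Throughout, $d\geq1$.

**Definition 1.** A *line cone* is a convex cone $K\subset\mathbb C$, with $0\in K\ne\{0\}$, for which some real-linear map $\varphi:\mathbb C\to\mathbb R$ is positive on $K\setminus\{0\}$. A grid is *passive* if $\mathbf y\in K^{\mathcal E}$.

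A line cone is either a *ray* or has nonempty interior, in which case we call it a *sector*. Let $K^\circ$ be the interior of a sector, or the nonzero part of a ray. The main examples are:

- resistive–inductive lines, $K=\{g-\iota b:g,b\ge0\}$;
- arbitrary lossy lines, $K_{\rm loss}=\{z:\operatorname{Re}z>0\}\cup\{0\}$;
- d.c. lines, or lines with a common known R/X ratio, for which $K$ is a ray.

**Definition 2.** The matrix $\mathbf U$ *determines* a passive grid $\mathbf y$ if no other $\mathbf y'\in K^{\mathcal E}$ satisfies $\mathbf Y(\mathbf y')\mathbf U=\mathbf Y(\mathbf y)\mathbf U$.

The competitor $\mathbf y'$ may have any topology. Sparsity is thus something the data must establish, and is not prior information.

**Definition 3.** A graph $\mathcal B$ on a subset of $\mathcal N$ is an *obstruction* for $\mathbf U$ if $\mathbf U$ determines no passive grid that has $y_{ij}\in K^\circ$ on all edges of $\mathcal B$.

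Fix $\kappa\in K^\circ$. If $K$ is a sector, fix $\eta\in(0,\pi/8)$ such that $\kappa z\in K$ for all $4\eta$-positive $z$. If $K$ is a ray, let $\eta=0$. A *dependency* is a vector $\mathbf x$ with $\mathbf x^\top[\mathbf 1\ \mathbf U]=0$.

**Lemma 1.** *Let $\boldsymbol\Omega\ne0$ be a symmetric matrix with $\boldsymbol\Omega[\mathbf 1\ \mathbf U]=0$, and let it be real if $K$ is a ray. Suppose that $\Omega_{ij}$ is zero or $4\eta$-negative for every pair $i\ne j$ that is not an edge of $\mathcal B$. Then $\mathcal B$ is an obstruction for $\mathbf U$.*

*Proof.* Take $\mathbf y$ as in Definition 3 and put $y'_{ij}=y_{ij}-\varepsilon\kappa\Omega_{ij}$, with $\varepsilon>0$. Since $\boldsymbol\Omega\mathbf 1=0$, we have $\mathbf Y(\mathbf y')=\mathbf Y(\mathbf y)+\varepsilon\kappa\boldsymbol\Omega$. Hence $\mathbf y'\ne\mathbf y$, and the two grids give the same currents. Outside $\mathcal B$, the entry $y'_{ij}$ is a sum of two elements of $K$. On $\mathcal B$, it stays in $K^\circ$ for small $\varepsilon$. ∎

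**Remark 1.** In the rigidity interpretation of [1], a real $\boldsymbol\Omega$ is a self-stress. Passivity constrains its signs, as in the theory of tensegrities [10] and expansive motions [11]. We use no result from that theory.

## 3. Problem Formulation

**Problem 1.** Find the least number $\tau_K(n,d)$ of columns of a complex matrix $\mathbf U$ that determines every passive grid with a connected $d$-degenerate topology on $\mathcal N$. Find also the least number $\tau_K^{\mathbb R}(n,d)$ when $\mathbf U$ must be real.

### 3.1. Admittance matrix estimation with $2d+2$ prescribed voltages

Choose angles $\theta_1,\dots,\theta_n$ that are distinct modulo $2\pi$. Let $\mathbf U_d$ have the $2d+2$ columns
$$V^{(k)}_j=\exp(\iota k\theta_j),\qquad k=\pm1,\dots,\pm(d+1).$$
All magnitudes equal 1 p.u., and the angles may be arbitrarily small.

**Theorem 1.** *For every line cone and every $n$, the matrix $\mathbf U_d$ determines every passive grid with a $d$-degenerate topology. So do the real columns $\cos k\theta_j$ and $\sin k\theta_j$, $1\le k\le d+1$. Given the resulting currents of any passive grid, polynomially many arithmetic operations either recover the grid or prove that it is not $d$-degenerate.*

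*Proof.* Let $\mathbf y$ be any passive grid and put $\mathbf Y=\mathbf Y(\mathbf y)$. Since $\mathbf Y\mathbf 1=0$, either set of columns gives us $\mathbf Y\mathbf f$ whenever $f_j=f(\theta_j)$ for a trigonometric polynomial $f$ of degree at most $d+1$.

Fix a node $i$ with neighbour set $S$, and put
$$\mu_j=\varphi(y_{ij})\,\bigl(1-\cos(\theta_j-\theta_i)\bigr),\qquad j\neq i.$$
These numbers are positive on $S$ and zero elsewhere. Let $g$ be a real trigonometric polynomial of degree at most $d$. Taking $f(\theta)=(1-\cos(\theta-\theta_i))g(\theta)$ gives
$$\sum_{j\ne i}\mu_jg(\theta_j)=-\varphi\bigl((\mathbf Y\mathbf f)_i\bigr).$$
The data therefore yield the positive semidefinite Hermitian form
$$T_i(q)=\sum_{j\in S}\mu_j\,|q(\exp(\iota\theta_j))|^2$$
on complex polynomials $q$ of degree at most $d$.

The kernel of $T_i$ consists of the polynomials that vanish at $\exp(\iota\theta_j)$ for all $j\in S$. It is nonzero exactly when $|S|\le d$, and then its common zeros identify $S$. In that case, for $s\in S$, take
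$$f(\theta)=\prod_{l\in(S\cup\{i\})\setminus\{s\}}\bigl(1-\cos(\theta-\theta_l)\bigr).$$
This gives $y_{is}=-(\mathbf Y\mathbf f)_i/f(\theta_s)$.

The algorithm repeats three steps:

1. Find a remaining node $i$ for which $T_i$ is singular.
2. Compute the admittances of all its lines.
3. Subtract the currents of these lines from the data and delete $i$.

The remaining grid is always passive, so every computed value is correct. The algorithm deletes all nodes exactly when the topology is $d$-degenerate. Any passive grid with the same data produces the same run, so in that case it equals $\mathbf y$. ∎

**Remark 2.** The matrices $\mathbf U_d$ are nested, so $d$ need not be known. One adds two operating points at a time until the algorithm succeeds.

**Remark 3.** If $K$ is closed, every $\mathbf U$ near $\mathbf U_d$ also determines all passive $d$-degenerate grids. To see this, fix such a topology. Consider the closed cone of vectors $\boldsymbol\delta$ with entries in $K-K$ on its edges and in $K$ elsewhere. A small multiple of $\boldsymbol\delta$ can be added to the grid with all line admittances $\kappa$ without losing passivity. Theorem 1 thus gives $\mathbf Y(\boldsymbol\delta)\mathbf U_d\ne0$ for all unit vectors in this cone. By compactness this persists near $\mathbf U_d$, and there are only finitely many topologies. In particular, $\mathbf U$ can be generic in the sense of [1].

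### 3.2. Admittance matrix estimation with fewer complex voltages

We now define the graph that defeats $2d+1$ operating points. Take disjoint sets $P,Q$ of $d$ nodes each, and four more nodes $a,b,c,e$. The graph $\mathcal H_d$ is the union of the edge $bc$ and the complete graphs on
$$P\cup\{a\},\qquad P\cup\{c\},\qquad Q\cup\{b\},\qquad Q\cup\{e\}.$$
It consists of two copies of the complete graph on $d+2$ nodes minus one edge, joined by a bridge. It has treewidth $d$ and is therefore $d$-degenerate. The graph $\mathcal H_1$ is the path on six nodes, $\mathcal H_2$ is outerplanar, and $\mathcal H_3$ is planar.

**Theorem 2.** *Let $K$ be a sector. There is an integer $n_0=n_0(d,K)$ such that, for every complex $\mathbf U$ with at most $2d+1$ columns, every set of $n_0$ nodes contains an obstruction isomorphic to $\mathcal H_d$. Consequently,*
$$\tau_K(n,d)=2d+2\qquad\text{for all } n\ge n_0.$$

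*Proof.* See the Appendix. ∎

Attaching a path at $a$ extends $\mathcal H_d$ to a connected graph on $n$ nodes. Theorems 1 and 2 therefore give the following requirements for a sector $K$ and large $n$.

| Grids to be determined | Prescribed voltage patterns needed |
|---|---|
| Trees, or only paths | exactly 4 |
| Outerplanar | exactly 6 |
| Treewidth at most $d$ | exactly $2d+2$ |
| Planar | between 8 and 12 |

The failure in Theorem 2 is not due to special parameter values, since an obstruction applies to all admittances in $K^\circ$. The next result shows that it is not due to a special numbering of the nodes either.

**Corollary 1.** *Let $K$ be a sector and let $\mathbf U$ have at most $2d+1$ columns. Take a grid with line admittances in $K^\circ$ whose topology contains $s>n_0$ node-disjoint copies of $\mathcal H_d$. If its nodes are numbered uniformly at random, then $\mathbf U$ determines it with probability at most*
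$$\bigl(1-n_0^{-(2d+4)}\bigr)^{s-n_0}.$$

*Proof.* Reveal the numbers given to the copies, one copy at a time. Before each of the first $s-n_0$ steps, at least $n_0$ numbers are unused. The next assignment can be drawn by choosing $n_0$ unused numbers uniformly, and then choosing a uniform injection of the copy into them. There are at most $n_0^{2d+4}$ such injections. By Theorem 2, at least one produces an obstruction. ∎

Thus three patterns fail on almost every numbering of a long path. By averaging, drawing the patterns at random in advance does not help.

**Corollary 2.** *Suppose that some $\sigma\ge1$ operating points suffice when the topology $\mathcal G$ is known. That is, suppose $\mathbf y\mapsto\mathbf Y(\mathbf y)\mathbf U$ is injective on complex vectors supported on $\mathcal G$, for some $\mathbf U$ with $\sigma$ columns. Then the $4\sigma$ columns of $\mathbf U_{2\sigma-1}$ determine every passive grid with topology $\mathcal G$. For a sector $K$, no choice of patterns independent of $\mathcal G$ achieves this with a constant smaller than 4.*

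*Proof.* The currents of lines within a set of $k$ nodes lie in a space of dimension $\sigma(k-1)$. By injectivity, $\mathcal G$ has at most $\sigma(k-1)$ such lines. Every subgraph thus has average degree less than $2\sigma$, so $\mathcal G$ is $(2\sigma-1)$-degenerate and Theorem 1 applies. Trees have $\sigma=1$ by [1, Theorem 3], and for large $n$ they need four patterns by Theorem 2. ∎

### 3.3. Admittance matrix estimation with real voltages

For real patterns, which include the d.c. case, no assumption on $n$ is needed.

**Theorem 3.** *For every line cone $K$,*
$$\tau^{\mathbb R}_K(n,d)=\begin{cases}n-1,& n\le 2d+2,\\ 2d+1,& n=2d+3,\\ 2d+2,& n\ge 2d+4.\end{cases}$$
*If $K$ is a ray, then $\tau_K(n,d)=\lceil\tau_K^{\mathbb R}(n,d)/2\rceil$.*

*Proof.* See the Appendix. ∎

**Remark 4.** With an exactly known common R/X ratio, a complex pattern is worth two real ones, and large grids need $d+1$ patterns. By Theorem 2, letting the ratio vary between lines over any interval, however short, doubles this number for large $n$.

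## 4. Admittance matrix estimation with prescribed currents

Now fix a current matrix $\mathbf J$ with zero column sums and apply it to a connected passive grid. If $\mathbf Y(\mathbf y)\mathbf f=0$, then $\sum_{i<j} y_{ij}|f_i-f_j|^2=0$, and applying $\varphi$ shows that $\mathbf f$ is constant. Hence the voltages exist and are unique up to a common offset at each operating point. Any $n-1$ independent current patterns identify the grid [1, Theorem 1].

**Theorem 4.** *Suppose that one of the following holds:*

1. *$\mathbf J$ is real and $\tau\le n-2$;*
2. *$\mathbf J$ is complex and $2\tau\le n-2$;*
3. *$\mathbf J$ is complex, $K=K_{\rm loss}$ and $\tau\le n-2$.*

*Then some passive star and some other connected passive grid respond to $\mathbf J$ with the same voltages.*

*Proof.* Counting dimensions gives a nonconstant $\mathbf h$ with $\mathbf h^\top\mathbf J=0$, which is real in cases 1 and 2. Choose a node $o$ such that $h_o$ is an extreme point of the convex hull of the entries. Subtract $h_o\mathbf 1$ and multiply by a suitable unit scalar, which is $\pm1$ in the real cases. We may then assume that $h_o=0$ and that every nonzero $h_j$ has positive real part.

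Take a star with centre $o$, and define its admittances and numbers $x_j$ for $j\ne o$ as follows.

- In cases 1 and 2, let $y_{oj}=\kappa g_j$ for arbitrary $g_j>0$, and let $x_j=h_jg_j$.
- In case 3, let $y_{oj}=1/h_j$ and $x_j=1$ if $h_j\ne0$. Otherwise let $y_{oj}=1$ and $x_j=0$.

Put $x_o=-\sum_{j\ne o}x_j$. Then $\mathbf x$ is real and nonzero, and $x_o$ is its only negative entry.

Let $\mathbf U$ be the response of the star. For $j\ne o$ we have $J_{jk}=y_{oj}(U_{jk}-U_{ok})$. Thus $\mathbf h^\top\mathbf J=0$ says that $\mathbf x$ is a dependency. Lemma 1 with $\boldsymbol\Omega=-\mathbf x\mathbf x^\top$ shows that the star is an obstruction. The competitor constructed there contains the star, so it is connected. ∎

**Remark 5.** Currents can still verify a given record. If $\hat{\mathbf y}$ is passive, connected and $d$-degenerate, inject the $2d+2$ columns of $\mathbf Y(\hat{\mathbf y})\mathbf U_d$. By Theorem 1, a connected passive grid responds with $\mathbf U_d$, up to offsets, exactly when it equals $\hat{\mathbf y}$.

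## 5. Numerical examples

Take six nodes and the three voltage patterns $V_j^{(k)}=1+\varepsilon j^k$, $k=1,2,3$. The first grid is the path 5–3–1–6–4–2, with successive conductances $60,20,1,20,60$. The second grid has
$$y_{12}=y_{25}=y_{56}=15,\qquad y_{14}=y_{36}=10,\qquad y_{23}=y_{45}=90,\qquad y_{34}=140.$$
The grids have no line in common. Both give the following currents, in units of $\varepsilon$.

| Node | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $k=1$ | −45 | −120 | −80 | 80 | 120 | 45 |
| $k=2$ | −195 | −720 | −800 | 320 | 960 | 435 |
| $k=3$ | −735 | −3360 | −5360 | 320 | 5880 | 3255 |

This is the construction of Lemma 2 below, with $\mathbf x=(4,-15,20,-10,0,1)^\top$ and $\mathbf w=(0,-1,4,-6,4,-1)^\top$.

Next consider two test networks from [1], with passive lines and no shunts. The IEEE 123-node feeder is modelled there as a tree. Theorem 1 identifies it without topology information from 4 operating points instead of 122. The IEEE 14-node network is 2-degenerate, so 6 operating points replace 13.

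## 6. Conclusion

When line admittances lie in a sector and voltages are fixed in advance, large $d$-degenerate grids require exactly $2d+2$ noise-free operating points. When currents are fixed in advance, the requirement remains linear in $n$, even for stars.

These results concern uniqueness and do not give robustness to noise. With $\tau$ bounded voltage patterns, the pigeonhole principle gives two nodes whose voltages differ by $O(n^{-1/(2\tau)})$ in every pattern. Detecting a line between them therefore requires a precision that grows with $n$. The threshold $n_0$ in Theorem 2 is a Ramsey number, and we have not tried to reduce it. We leave open the exact requirements for planar grids and for adaptively chosen voltages.

## Appendix

Real rank-one perturbations cannot prove Theorem 2. For the patterns $j,j^2,\dots,j^{2d+1}$, every nonzero real dependency $\mathbf x$ has at least $2d+2$ sign changes. The positive off-diagonal entries of $\pm\mathbf x\mathbf x^\top$ then contain a graph of minimum degree at least $d+1$. We instead add two rank-one matrices in such a way that two critical entries vanish.

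**Lemma 2.** *Let $\mathbf x,\mathbf w,\mathbf v$ be dependencies supported on $P\cup Q\cup\{a,b,c,e\}$, with $\mathbf v$ in the span of $\mathbf x$ and $\mathbf w$. Suppose they have the following signs, where $+$ means $\eta$-positive and $-$ means $\eta$-negative.*

| | $P$ | $Q$ | $a$ | $b$ | $c$ | $e$ |
|---|---|---|---|---|---|---|
| $\mathbf x$ | + | − | 0 | + | + | − |
| $\mathbf w$ | + | − | + | − | 0 | − |
| $\mathbf v$ | + | − | + | − | − | 0 |

*Then the graph $\mathcal H_d$ on these nodes is an obstruction.*

*Proof.* Put
$$\boldsymbol\Omega=\alpha\,\mathbf x\mathbf x^\top+\beta\,\mathbf w\mathbf w^\top,\qquad \alpha=-\frac1{x_bx_e},\qquad \beta=\frac1{w_bw_e}.$$
This matrix is symmetric and annihilates $[\mathbf 1\ \mathbf U]$. It is real when $\eta=0$, and it is nonzero because $\Omega_{bc}=-x_c/x_e$. Both $\alpha$ and $\beta$ are $2\eta$-positive.

Entries involving a node outside $\mathcal H_d$ vanish. We check all the remaining non-edges, with $p\in P$ and $q\in Q$.

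- **Pairs $ac$ and $be$.** We have $\Omega_{ac}=0$ and $\Omega_{be}=-1+1=0$.
- **Pairs $aq$, $ab$ and $ae$.** The first term vanishes and the second is $4\eta$-negative.
- **Pairs $cq$ and $ce$.** The second term vanishes and the first is $4\eta$-negative.
- **Pairs $pq$ and $pe$.** Both terms are $4\eta$-negative.
- **Pairs $bp$.** Row $b$ of $\boldsymbol\Omega$ lies in the span of $\mathbf x$ and $\mathbf w$, and it vanishes at $e$. Since $x_e\ne0$, the vectors with these two properties are the multiples of $\mathbf v$. Hence
$$\Omega_{bp}=\Omega_{bc}\frac{v_p}{v_c}=-\frac{x_cv_p}{x_ev_c},$$
which is $4\eta$-negative.

Lemma 1 now applies. ∎

A large real point set in general position contains the vertices of a cyclic polytope; see [12]. The next proof adapts the standard Ramsey argument for this fact to complex and degenerate configurations. We use Ramsey's theorem [13] in the following form. Given $m$, $\ell$ and a finite number of colours, there is an $n_0$ such that every colouring of the $m$-subsets of an $n_0$-set is constant on the $m$-subsets of some $\ell$-set.

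**Proof of Theorem 2.** Add zero columns so that $\mathbf M=[\mathbf 1\ \mathbf U]$ has $m=2d+2$ columns. Partition $\mathbb C$ into $\{0\}$ and finitely many angular regions of opening at most $\eta$. Call the part that contains a number its *type*.

List each $m$-set of nodes in increasing order, and colour it by the types of all minors of its $m\times m$ submatrix of $\mathbf M$. The number of colours depends only on $d$ and $\eta$. By Ramsey's theorem, there is an $n_0(d,K)$ such that any $n_0$ nodes contain a monochromatic set of size $2m+2$. Let $W$ be the first $m+2$ nodes of that set.

Any $k\le m$ nodes of $W$ are the first $k$ nodes of an $m$-subset of the monochromatic set. Therefore the type of a minor with rows in $W$, taken in increasing order, depends only on its columns.

Let $\mathbf M_W$ be the submatrix with rows in $W$, and let $r$ be its rank, so that $1\le r\le m$. Choose $r$ columns that span its column space. One $r\times r$ minor on these columns is nonzero. Hence all are nonzero, and their arguments lie in a common arc of length at most $\eta$.

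For nodes $i_0<\dots<i_r$ in $W$, place at node $i_k$ the minor obtained by omitting $i_k$, multiplied by $(-1)^k$. By Cramer's rule, this vector annihilates the chosen columns, and so it annihilates all columns of $\mathbf M$. Multiplying by a unit scalar proves the following statement.

> Any $r+1$ nodes of $W$ support a dependency whose entries are alternately $\eta$-positive and $\eta$-negative, with either choice of first sign.

*Case $r\le2d+1$.* Take one such dependency $\mathbf x$. Each of its two sign classes has at most $d+1$ nodes. Choose a copy of $\mathcal H_d$ on $W$ with one class inside $P\cup\{c\}$ and the other inside $Q\cup\{b\}$. The entries of $\mathbf x\mathbf x^\top$ between the classes are $2\eta$-negative. By Lemma 1, this copy is an obstruction.

*Case $r=2d+2$.* The dependencies supported on $W$ form a two-dimensional space. Name the nodes of $W$, in increasing order,
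$$c,\ e,\ p_1,\ q_1,\ \dots,\ p_d,\ q_d,\ a,\ b,$$
and put $P=\{p_1,\dots,p_d\}$ and $Q=\{q_1,\dots,q_d\}$. Let $\mathbf x,\mathbf w,\mathbf v$ be the alternating dependencies that omit $a$, $c$ and $e$, respectively, each chosen to be $\eta$-positive at $p_1$. They have the signs in Lemma 2. The vectors $\mathbf x$ and $\mathbf w$ are independent, so their span contains $\mathbf v$. Lemma 2 gives the obstruction.

Finally, attach a path through the other nodes at $a$, and give every line the admittance $\kappa$. This connected $d$-degenerate grid is not determined by $\mathbf U$. Hence $\tau_K(n,d)\ge2d+2$, and Theorem 1 gives equality. ∎

**Proof of Theorem 3.**

*Upper bounds.* The bound $n-1$ holds by taking $[\mathbf 1\ \mathbf U]$ invertible, and the bound $2d+2$ is Theorem 1.

For $n=2d+3$, take a real $\mathbf x$ with sum zero, $d+1$ positive entries and $d+2$ negative entries. Choose a real $\mathbf U$ with $2d+1$ columns such that the columns of $[\mathbf 1\ \mathbf U]$ span $\mathbf x^\perp$. Suppose that passive grids $\mathbf y$ and $\mathbf y'$ give the same currents. Then $\mathbf Y(\mathbf y'-\mathbf y)$ is symmetric and its rows are multiples of $\mathbf x$. Thus
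$$y'_{ij}-y_{ij}=\lambda x_ix_j\qquad\text{for some }\lambda\in\mathbb C.$$

Let $\mathbf y$ have a $d$-degenerate topology. It misses an edge among the $d+2$ negative nodes, and it misses an edge between the two sign classes. At these pairs $y_{ij}=0$ and $y'_{ij}\in K$. Hence both $\lambda$ and $-\lambda$ lie in $K$, so $\lambda=0$.

*Lower bounds.* It suffices to find a $d$-degenerate obstruction. Indeed, treat unused nodes as components, and join the last nodes in the deletion orders of all components by a path. The result is connected and $d$-degenerate, and it contains the obstruction.

Call a nonzero real dependency $\mathbf x$ *simple* if it has at most $d$ entries of one sign, or exactly $d+1$ entries of each sign. In the first case, Lemma 1 applied to $-\mathbf x\mathbf x^\top$ shows that the complete bipartite graph between the sign classes is an obstruction. In the second case, $\mathbf x\mathbf x^\top$ shows the same for the union of the complete graphs on the two classes. Both obstructions are $d$-degenerate.

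Every nonzero real dependency with at most $2d+2$ nonzero entries is simple. If $\tau\le\min(n-2,2d)$, any $\tau+2$ nodes support one. This proves the lower bounds for $n\le2d+3$.

Now let $n\ge2d+4$ and $\tau\le2d+1$, and assume that no dependency is simple. Fix a set $W$ of $2d+4$ nodes. It supports two independent real dependencies $\mathbf z_1,\mathbf z_2$. Consider
$$\mathbf z(t)=\mathbf z_1\cos t+\mathbf z_2\sin t,$$
which amounts to rotating a line in a planar Gale diagram. Since $\mathbf z(t)$ is not simple, it has at most one zero in $W$ and at least $d+1$ entries of each sign.

No coordinate in $W$ vanishes identically, since we could then choose $t$ to produce a second zero. Each coordinate in $W$ therefore changes sign exactly once per half turn, and different coordinates do so at different times.

Between sign changes, the number of positive entries is $d+1$, $d+2$ or $d+3$. It moves by one at each change, so every second value is $d+2$. Since $\mathbf z(t+\pi)=-\mathbf z(t)$, both $d+1$ and $d+3$ occur. By periodicity, some five consecutive values are
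$$d+2,\quad d+3,\quad d+2,\quad d+1,\quad d+2.$$

Let $a,b,c,e$ be the coordinates that change sign at these four steps, in order. They are distinct, because any $2d+4$ consecutive changes involve distinct coordinates. The coordinates $a$ and $e$ turn positive, while $b$ and $c$ turn negative. The other $2d$ coordinates keep their signs. The first value shows that $d$ of them are positive and $d$ are negative. Call these sets $P$ and $Q$.

Let $\mathbf x,\mathbf w,\mathbf v$ be the values of $\mathbf z(t)$ at the changes of $a$, $c$ and $e$, respectively. They have the signs in Lemma 2, and $\mathbf x,\mathbf w$ span the same plane as $\mathbf z_1,\mathbf z_2$. Hence $\mathcal H_d$ is an obstruction.

*Rays.* If $K$ is a ray, then $\mathbf Y(\mathbf y)/\kappa$ is real for every passive $\mathbf y$. A complex $\mathbf U$ therefore determines the same grids as the real matrix $[\operatorname{Re}\mathbf U\ \operatorname{Im}\mathbf U]$. This gives $\tau_K(n,d)=\lceil\tau_K^{\mathbb R}(n,d)/2\rceil$. ∎
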